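# A Short Proof of the Greedy Guarantee for Cooperative Learning in a Social Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network combine their predictions for a common classification task, and a planner may repair the classifiers of $k$ of them. Haddadan, Xin and Gao proposed a greedy rule that sees only the network and the error rates. Their main theorems say that it nearly attains the ratio $1-1/e$ for an egalitarian objective when the classifiers are independent or group dependent. We derive both theorems, and their full-information guarantee, from one short lemma and the usual greedy recurrence. As printed, the two theorems are false. We prove them with three corrections and show by example that each is needed. We also lower the running time from $O(n^3k)$ to $O(n^2k)$.

## 1 Introduction

Suppose that several monitors watch the same traffic, and each announces a weighted average of its own verdict and those of its peers. A mistake by one monitor can then mislead many others. A planner who can retrain only $k$ monitors would like the benefit to reach as many misled monitors as possible.

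Haddadan, Xin and Gao [HXG] formalized this as *egalitarian improvement*. Their algorithm $\mathsf{EgalAlg}^{(\rm appx)}$ avoids computing the conditional probability that an agent is misled. It replaces that probability by $0$ or $1$ according to the sign of a conditional mean. Their analysis proves a tail bound after each conditioning, with separate cases for the label, the sign of the mean, and the colors of the selected agents.

This paper asks whether those cases are needed, and shows that they are not. A single unconditional exponential moment controls the error of the replacement for every conditioning event.

### 1.1 Related Work

**Cooperative learning.** The problem, the algorithm and the coverage formula (2) below come from [HXG], which builds on the averaging models of DeGroot [D] and Friedkin and Johnsen [FJ]. We know of no other proof of the main theorems of [HXG].

**Greedy selection.** The recurrence we use is that of Nemhauser, Wolsey and Fisher [NWF], which Kempe, Kleinberg and Tardos [KKT] applied to influence in networks. It is well known to tolerate inexact values; see [CDPW, HS].

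**Concentration.** The Jensen step in our lemma is the standard argument that only a rare event can move the mean of a subgaussian variable far. The same principle underlies Chang's inequality [IMR]. Our first counterexample uses the classical polynomial construction of pairwise independent variables [J]; see [BGP] for the tails of such variables.

Our contribution is to apply these tools before specifying the conditioning event. We use no lemma of [HXG].

### 1.2 Summary of Contributions

1. We prove one theorem that yields all three approximation guarantees of [HXG]: full information (their Theorem 3.8), independence (3.10 and 4.3), and group dependence (3.11 and 4.8). It replaces the submodularity lemmas, conditional tail bounds and color cases of their appendix; see Section 4.1.
2. We identify three corrections that the last two guarantees require; see Section 3.2 and Appendix A.1.
3. One correction excludes instances with a negligible optimum. We show that a slower algorithm handles these too, and we give an obstacle to doing so in $O(n^3k)$ operations; see Appendix A.2.

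The main proof does not depend on the appendix.

## 2 Models and Problem Definition

Let $V=\{1,\dots,n\}$ be the set of agents, with $n\ge2$. A random object $a\in\Omega$ has a label $y(a)\in\{\pm1\}$, and agent $j$ predicts $\hat y_j(a)\in\{\pm1\}$. Put $X_j=y(a)\hat y_j(a)$, and say that $j$ *errs* if $X_j=-1$.

The influence matrix $W$, written $\bar W$ in [HXG], is non-negative. Agent $i$ expresses the prediction $\sum_jW_{ij}\hat y_j(a)$ and is *faulty* if
$$Z_i=\sum_jW_{ij}X_j<0 .$$

**Independence.** The $X_j$ are mutually independent, and agent $j$ errs with probability $r_j$.

**Group dependence.** The agents are partitioned into red, blue and white sets $\mathcal R,\mathcal B,\mathcal W$, and $\rho\in[0,1]$ is a constant. With probability $1-\rho$, all agents err independently at their rates $r_j$. With probability $\rho$, one of the groups $\mathcal R,\mathcal B$ errs as a whole and the other is correct. The erring group is then red with probability $\mathsf{err}(\mathcal R)$ and blue with probability $\mathsf{err}(\mathcal B)=1-\mathsf{err}(\mathcal R)$. Either way, the white agents err independently at their rates $r_j$.

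### 2.1 Statement of the Problem

Fix $\varphi\in(0,1]$ and $1\le k\le n$. Improving a set $S\subseteq V$ replaces $\hat y_j$ by $(1-\varphi)\hat y_j+\varphi y$ for each $j\in S$. This increases $Z_i$ by
$$2\varphi\sum_{j\in S}W_{ij}\mathbf 1(X_j=-1).\tag{1}$$
The increase is positive exactly on the event
$$C_i(S)=\{\text{some }j\in S\text{ with }W_{ij}>0\text{ errs}\}.$$
So the expected number of faulty agents whose predictions improve is
$$\mathcal G(S)=\sum_i\mathbb P\big(Z_i<0,\ C_i(S)\big).\tag{2}$$

**Problem (egalitarian improvement).** Find a set attaining $\mathrm{OPT}=\max_{|S|=k}\mathcal G(S)$.

## 3 Summary of Results

All three settings are instances of the following assumption.

**Assumption 3.1.** There is a random *state* $h$ that takes $m$ values, with probabilities $p_h>0$. Given $h$, the $X_j$ are mutually independent and agent $j$ errs with probability $r_{hj}$. The algorithm knows $W$, the $p_h$ and the $r_{hj}$.

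Write $\mathbb P_h$ and $\mathbb E_h$ for probability and expectation given $h$. Define
$$\mu_{hi}=\sum_jW_{ij}(1-2r_{hj}),\qquad \sigma_{hi}^2=\sum_{j:\,0<r_{hj}<1}W_{ij}^2,\qquad \delta_{hi}=\exp\Big(-\frac{\mu_{hi}^2}{2\sigma_{hi}^2}\Big),$$
with $\delta_{hi}=0$ when $\sigma_{hi}=0$. Note that $\mu_{hi}=\mathbb E_hZ_i$. Running times count arithmetic operations and comparisons.

### 3.1 Optimizing the egalitarian objective function

**Theorem 3.2.** Under Assumption 3.1, the greedy algorithm of Section 4 runs in time $O(mn^2k)$, and its output $S$ satisfies
$$\mathcal G(S)\ge(1-1/e)\,\mathrm{OPT}-2D,\qquad\text{where } D=\sum_{h,i}p_h\min(1,2k\delta_{hi}).$$

**Approximate solution with full information.** Suppose that $\Omega$ is finite, and that the probability, label and predictions of each object are known.

**Theorem 3.3.** With full information, the algorithm runs in time $O(|\Omega|n^2k)$ and $\mathcal G(S)\ge(1-1/e)\,\mathrm{OPT}$.

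**Approximate solution under independence.** As in [HXG, Definition 4.4], call $i$ *ambiguous* if
$$\Big|\sum_jW_{ij}(1-2r_j)\Big|\le4\sqrt{\ln n}\,\Big(\sum_jW_{ij}^2\Big)^{1/2}.$$
Let $\mathcal A$ be the set of ambiguous agents. The network is *nicely structured* if $\mathcal A=\emptyset$.

**Theorem 3.4.** Under independence, the algorithm runs in time $O(n^2k)$ and
$$\mathcal G(S)\ge(1-1/e)\,\mathrm{OPT}-2|\mathcal A|-4n^{-6}.$$
If $\mathrm{OPT}\ge n^{-5}$, then
$$\mathcal G(S)\ge(1-1/e-\Delta^{\rm ind})\,\mathrm{OPT},\qquad \Delta^{\rm ind}=|\mathcal A|+4/n .$$
In particular, $\Delta^{\rm ind}=o(1)$ on nicely structured networks.

**Approximate solution under group dependence.** Put
$$s_i=\Big(\sum_{j\in\mathcal W}W_{ij}^2\Big)^{1/2},\qquad b_i=\Big|\sum_{j\in\mathcal R}W_{ij}-\sum_{j\in\mathcal B}W_{ij}\Big|.$$
Call $i$ *$\mathcal W$-ambiguous* if
$$\Big|\sum_{j\in\mathcal W}W_{ij}(1-2r_j)\Big|\le4\sqrt{\ln n}\;s_i+b_i .\tag{3}$$
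Let $\mathcal A^{\mathcal W}$ be the set of these agents. The network is *nicely colored* if $\mathcal A^{\mathcal W}=\emptyset$.

**Theorem 3.5.** Let $\alpha=\rho|\mathcal A^{\mathcal W}|+(1-\rho)|\mathcal A|$. Under group dependence, the algorithm runs in time $O(n^2k)$ and
$$\mathcal G(S)\ge(1-1/e)\,\mathrm{OPT}-2\alpha-4n^{-6}.$$
If $\mathrm{OPT}\ge n^{-5}$, then
$$\mathcal G(S)\ge(1-1/e-\Delta^{\rm gr})\,\mathrm{OPT},\qquad \Delta^{\rm gr}=c_\rho\alpha+4/n,$$
where $c_\rho=1/\min(\rho,1-\rho)$ for $0<\rho<1$, and $c_0=c_1=1$. In particular, $\Delta^{\rm gr}=o(1)$ on networks that are nicely structured and nicely colored.

### 3.2 Comparing with the printed statements

Theorems 3.4 and 3.5 depart from the statements in [HXG] in three places.

1. **Independence is mutual.** The printed hypothesis is pairwise independence, but the proofs in [HXG] multiply many probabilities and apply Hoeffding's inequality. Under pairwise independence, no algorithm meets the guarantee (Example A.1).
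2. **The ratio form assumes $\mathrm{OPT}\ge n^{-5}$.** With no such proviso it fails for their algorithm (Example A.2). The proviso is mild. Every faulty agent gives positive weight to an erring agent, so $n\cdot\mathrm{OPT}\ge\sum_u\mathcal G(\{u\})\ge\sum_i\mathbb P(Z_i<0)$. It therefore holds whenever the expected number of faulty agents is at least $n^{-4}$.
3. **The last term of (3) is $b_i$.** The printed definition amounts to $b_is_i$, whereas the calculation in [HXG, Appendix A.5] needs $b_i$. With the printed definition the guarantee fails (Example A.3).

The additive bounds hold for every value of $\mathrm{OPT}$. Unlike the ratio form, they remain informative when some agents are ambiguous.

## 4 Algorithms

For $u\notin S$, let $E_i(S,u)=C_i(\{u\})\setminus C_i(S)$. This is the event that improving $u$ helps $i$ while improving $S$ does not. Writing $E=E_i(S,u)$, define the true and estimated gains
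$$g_{hi}(S,u)=\mathbb P_h(E,\ Z_i<0),\qquad \hat g_{hi}(S,u)=\mathbb P_h(E)\,\mathbf 1\big(\mathbb E_h[Z_i\mid E]<0\big).$$
Both are $0$ if $\mathbb P_h(E)=0$.

**The greedy algorithm.** Start from $S=\emptyset$. In each of $k$ rounds, add an agent $u\notin S$ with the largest *score* $\sum_{h,i}p_h\,\hat g_{hi}(S,u)$, breaking ties arbitrarily.

If $W_{iu}=0$, then $E$ is empty. Otherwise independence gives
$$\mathbb P_h(E)=r_{hu}\prod_{j\in S:\,W_{ij}>0}(1-r_{hj}),\qquad \mathbb E_h[Z_i\mid E]=\mu_{hi}+2\sum_{j\in S}W_{ij}r_{hj}-2W_{iu}(1-r_{hu}),\tag{4}$$
where the second formula applies when $\mathbb P_h(E)>0$.

### 4.1 The egalitarian objective function

Besides the inequalities of Markov and Jensen, we use only Hoeffding's lemma [H]: if $Y$ takes values in an interval of length $\ell$, then $\mathbb E\,e^{\theta(Y-\mathbb EY)}\le e^{\theta^2\ell^2/8}$ for every real $\theta$.

**Lemma 4.1.** For all $h,i$ and every event $E$ with $\mathbb P_h(E)>0$,
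$$\Big|\,\mathbb P_h(E,\ Z_i<0)-\mathbb P_h(E)\,\mathbf 1\big(\mathbb E_h[Z_i\mid E]<0\big)\Big|\le\delta_{hi}.$$

*Proof.* Drop the indices. If $\sigma=0$, then $Z$ is almost surely constant and the left side is $0$. Otherwise put $\theta=\mu/\sigma^2$ and $\psi=\mathbb E[Z\mid E]$. Independence and Hoeffding's lemma give
$$\mathbb E\,e^{-\theta Z}\le e^{-\theta\mu+\theta^2\sigma^2/2}=\delta .$$

If $\theta\psi>0$, then $Z$ has the sign of $\psi$ whenever $\theta Z>0$. So the left side is at most $\mathbb P(\theta Z\le0)\le\mathbb E\,e^{-\theta Z}\le\delta$.

If $\theta\psi\le0$, then by Jensen's inequality the left side is at most
$$\mathbb P(E)\le\mathbb P(E)\,e^{-\theta\psi}\le\mathbb P(E)\,\mathbb E[e^{-\theta Z}\mid E]\le\mathbb E\,e^{-\theta Z}\le\delta.\qquad\square$$

**Proof of Theorem 3.2.** Let $S_t=\{u_1,\dots,u_t\}$ be the set after $t$ rounds, and let $O$ be an optimal set. For fixed $h$ and $i$, put
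$$\mathcal G_{hi}(S)=\mathbb P_h\big(Z_i<0,\ C_i(S)\big),\qquad a_{hi}(t)=\sum_{s\le t}\hat g_{hi}(S_{s-1},u_s).$$
The events $E_i(S_{s-1},u_s)$ with $s\le t$ partition $C_i(S_t)$. Together with the events $E_i(S_t,u)$ for $u\in O\setminus S_t$, they cover $C_i(O)$. Hence $a_{hi}(t)\le1$, and
$$\mathcal G_{hi}(S_t)=\sum_{s\le t}g_{hi}(S_{s-1},u_s),\qquad \mathcal G_{hi}(O)\le\mathcal G_{hi}(S_t)+\sum_{u\in O\setminus S_t}g_{hi}(S_t,u).\tag{5}$$

Replace each $g$ by $\hat g$. At most $2k$ terms change, each by at most $\delta_{hi}$ by Lemma 4.1. With $d_{hi}=\min(1,2k\delta_{hi})$, we obtain
$$\mathcal G_{hi}(O)\le a_{hi}(t)+\sum_{u\in O\setminus S_t}\hat g_{hi}(S_t,u)+d_{hi},\qquad a_{hi}(k)\le\mathcal G_{hi}(S_k)+d_{hi}.$$
The error may be capped at $1$ because both left sides are at most $1$ and all terms are non-negative.

Multiply by $p_h$, sum over $h$ and $i$, and write $A_t=\sum_{h,i}p_ha_{hi}(t)$. For $t<k$, the largest score in round $t+1$ is $A_{t+1}-A_t$. Therefore
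$$\mathrm{OPT}-D-A_t\le k\,(A_{t+1}-A_t),\qquad \mathcal G(S_k)\ge A_k-D .$$
The first inequality says that $\mathrm{OPT}-D-A_{t+1}\le(1-1/k)(\mathrm{OPT}-D-A_t)$. Since $A_0=0$,
$$\mathrm{OPT}-D-A_k\le(1-1/k)^k(\mathrm{OPT}-D)\le\mathrm{OPT}/e .$$
The second inequality now gives $\mathcal G(S_k)\ge(1-1/e)\,\mathrm{OPT}-2D$.

For the running time, compute the $\mu_{hi}$ once, and maintain the product and the sum in (4) for each pair $(h,i)$. Each $\hat g_{hi}(S,u)$ then costs $O(1)$, so each round costs $O(mn^2)$. $\square$

**Proof of Theorem 3.3.** Take the state to be the object $a$. Then every $r_{hj}$ is $0$ or $1$, so every $\sigma_{hi}$ vanishes and $D=0$. $\square$

In this case $\hat g=g$, and the algorithm is the $\mathsf{EgalAlg}$ of [HXG].

#### 4.1.1 Independent classifiers

Take a single state. The conditional mean in (4) is then the quantity $\Psi_i(S,u)$ of [HXG, Lemma 4.6], and the algorithm is their $\mathsf{EgalAlg}^{(\rm appx)}$.

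**Proof of Theorem 3.4.** If $i\notin\mathcal A$, then $|\mu_{hi}|>4\sqrt{\ln n}\,\sigma_{hi}$, so $\delta_{hi}\le n^{-8}$. Thus $D\le|\mathcal A|+2n^{-6}$, and Theorem 3.2 gives the additive bound.

If $\mathcal A=\emptyset$, the ratio form follows from $4n^{-6}\le(4/n)\,\mathrm{OPT}$. Otherwise $\Delta^{\rm ind}\ge1$ and it is trivial. $\square$

#### 4.1.2 Group dependent classifiers

Take three states: individual decisions, red errs, and blue errs. Their probabilities are $1-\rho$, $\rho\,\mathsf{err}(\mathcal R)$ and $\rho\,\mathsf{err}(\mathcal B)$, and we discard any state of probability zero. In the two group states, $r_{hj}$ equals $1$ on the erring color, $0$ on the other color, and $r_j$ on $\mathcal W$.

Substituting these rates into (4) gives the case-by-case estimates of [HXG, Appendix A.5], up to two misprints there. The weights are missing from their sum defining $\Psi_i(X,Y)$, and one case uses a colored agent's individual rate in place of its group's rate.

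**Proof of Theorem 3.5.** In the individual state, $\delta_{hi}\le n^{-8}$ for $i\notin\mathcal A$, as before. In either group state,
$$\mu_{hi}=\sum_{j\in\mathcal W}W_{ij}(1-2r_j)\pm b_i\qquad\text{and}\qquad\sigma_{hi}\le s_i .$$
By (3), this gives $\delta_{hi}\le n^{-8}$ for $i\notin\mathcal A^{\mathcal W}$. Thus $D\le\alpha+2n^{-6}$, and Theorem 3.2 gives the additive bound. The ratio form follows as before, since either $\alpha=0$ or $c_\rho\alpha\ge1$. $\square$

### 4.2 The aggregate objective function and hardness

Two other results of [HXG] follow directly from Section 2.

By (1), the expected increase of $\sum_iZ_i$ is $2\varphi\sum_{j\in S}\mathbb P(X_j=-1)\sum_iW_{ij}$. Choosing the $k$ largest summands maximizes it in time $O(n^2)$. This is their Theorem 3.5.

Next, let $|\Omega|=1$, let every agent err, and let $W$ be the identity plus the adjacency matrix of a graph. By (2), $\mathcal G(S)$ counts the vertices dominated by $S$. Since Dominating Set is NP-complete [GJ], egalitarian improvement is NP-hard. This is their Theorem 3.7.

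## Conclusion

The error made by rounding a conditional probability to the sign of a conditional mean has a bound that does not depend on the conditioning event. Because of this, one greedy analysis covers full information, independence and group dependence.

**Limitations and Future Directions.** We prove the corrected theorems, since the printed ones are false. We do not treat negative weights, or the remarks in [HXG] on approximately known $W$. It would be interesting to know how much limited independence suffices for the additive bounds.

## References

- [ABKM] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P. B. Miltersen. On the complexity of numerical analysis. *SIAM J. Comput.* 38, 2009.
- [BGP] I. Benjamini, O. Gurel-Gurevich, R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.
- [CDPW] E. Cohen, D. Delling, T. Pajor, R. F. Werneck. Sketch-based influence maximization and computation: scaling up with guarantees. arXiv:1408.6282.
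- [D] M. H. DeGroot. Reaching a consensus. *J. Amer. Statist. Assoc.* 69, 1974.
- [FJ] N. E. Friedkin, E. C. Johnsen. Social influence and opinions. *J. Math. Sociol.* 15, 1990.
- [GJ] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
- [H] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
- [HS] T. Horel, Y. Singer. Maximization of approximately submodular functions. *NIPS*, 2016. arXiv:2411.10949.
- [HXG] S. Haddadan, C. Xin, J. Gao. Optimally improving cooperative learning in a social setting. *ICML*, 2024. arXiv:2405.20808, whose numbering we follow.
- [IMR] R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. arXiv:1205.0263.
- [J] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* 2, 1974.
- [KKT] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
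- [LS] J. Li, T. Shi. A fully polynomial-time approximation scheme for approximating a sum of random variables. *Oper. Res. Lett.* 42, 2014. arXiv:1303.6071.
- [NWF] G. L. Nemhauser, L. A. Wolsey, M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming* 14, 1978.

## A Additional material: the three corrections

### A.1 Counterexamples to the printed statements

In these examples $k=1$, $n$ is large, and the label is always $+1$, so that $\hat y_j=X_j$. The *value* of agent $u$ is $\mathcal G(\{u\})$.

**Example A.1 (pairwise independence).** Let $n$ be even, and choose a prime $q$ with $20\ln n\le q\le40\ln n$. Split the agents into two equal halves. Each half contains $q$ *voters*, indexed by $\mathbb F_q$, and its other agents never err. Every agent puts weight $1/q$ on each voter of its own half and no weight elsewhere.

Each half independently draws a uniform pair $(\beta,\gamma)\in\mathbb F_q^2$. In the *linear* half, voter $t$ errs when $\beta t+\gamma=0$. In the *quadratic* half, voter $t$ errs when $t^2+\beta t+\gamma=0$. For $t\ne t'$, the pair $(\beta t+\gamma,\beta t'+\gamma)$ is uniform. So the classifiers are pairwise independent, and each voter has error rate $1/q$. The network is nicely structured because $(1-2/q)\sqrt q>4\sqrt{\ln n}$.

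At most two voters of the quadratic half err, so all its agents have value $0$. The agents of the linear half are faulty exactly when $\beta=\gamma=0$. Hence $\mathrm{OPT}=n/(2q^2)=\Theta(n/\ln^2n)$.

The weights and error rates do not reveal which half is linear. On one of the two possible instances, any given deterministic algorithm obtains $0$. Likewise, any randomized algorithm obtains at most $\mathrm{OPT}/2$ in expectation on one of them.

**Example A.2 (negligible optimum).** Let all agents err independently at rate $1/4$. Every agent puts weight $1/(n-1)$ on each of $1,\dots,n-1$ and no weight on agent $n$. This network is nicely structured.

The mean of $Z_i$ given one agent's error is at least $\frac12-\frac{3}{2(n-1)}>0$, so all scores vanish. The algorithm may therefore select agent $n$, and the pseudocode of [HXG] does so. That agent has value $0$, while $\mathrm{OPT}>0$.

**Example A.3 (the printed form of (3)).** Keep the weights of Example A.2 and let $n=3\ell-1$. Among the first $n-1$ agents, let $2\ell$ be white with rate $1/4$, and let $\ell-2$ be red with individual rate $0$. Agent $n$ is blue with individual rate $0$, and $\rho=\mathsf{err}(\mathcal R)=1/2$.

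The network is nicely structured. It is also nicely colored in the printed sense, because $b_i\le1$ and $\sqrt{\ell/2}>4\sqrt{\ln n}+1$.

The mean of $(n-1)Z_i$ is $2$ when the red group errs, and $2\ell-2$ in the other two states. Conditioning on one agent's error lowers it by at most $3/2$. So all scores vanish, and the algorithm may again select agent $n$, of value $0$. However, the central limit theorem gives $\mathbb P(Z_i<0\mid\text{the red group errs})\to1/2$. Each red agent therefore has value $(1/8-o(1))\,n$.

### A.2 Instances with a negligible optimum

The proviso $\mathrm{OPT}\ge n^{-5}$ can be removed by a slower algorithm. We use the following result of Li and Shi [LS, Theorem 1.1 and Section 2.3]. Given an integer $C$ and independent integer variables $Y_j$ with explicitly listed rational distributions, one can compute $\mathbb P(\sum_jY_j\le C)$ within a factor $1\pm\varepsilon$. The computation is deterministic and takes time polynomial in the input length and $1/\varepsilon$.

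**Proposition A.4.** Suppose that Assumption 3.1 holds with rational data, and let $0<\varepsilon<1/2$. On every network, a set $S$ of size $k$ with $\mathcal G(S)\ge(1-1/e-2\varepsilon)\,\mathrm{OPT}$ can be found in time polynomial in the input length and $1/\varepsilon$.

*Proof.* Given $h$ and $E_i(S,u)$, the $X_j$ remain independent. After clearing the denominators of $W$, formula (4) and the result above give every $g_{hi}(S,u)$ within a factor $1\pm\varepsilon$. Run the greedy algorithm on these estimates.

By (5), the best true gain in round $t+1$ is at least $(\mathrm{OPT}-\mathcal G(S_t))/k$. The chosen agent gains at least $\frac{1-\varepsilon}{1+\varepsilon}\ge1-2\varepsilon$ times the best gain. Hence
$$\mathrm{OPT}-\mathcal G(S_k)\le e^{-(1-2\varepsilon)}\,\mathrm{OPT}\le(1/e+2\varepsilon)\,\mathrm{OPT}.\qquad\square$$

Removing the proviso within $O(n^3k)$ operations would solve an NP-complete problem with polynomially many arithmetic operations, as the next proposition shows. We know of no such algorithm; see [ABKM] for this model of computation.

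**Proposition A.5.** Suppose that, under independence and with $k=1$, some algorithm uses $n^{O(1)}$ arithmetic operations and comparisons and obtains at least $\mathrm{OPT}/2$ on all large nicely structured networks. Then Partition can be decided with a number of such operations polynomial in its input length.

*Proof.* Partition asks whether some of the positive integers $c_1,\dots,c_N$, whose total is $2T$, sum to $T$. Append $2s$ copies of $M=2T+1$, where $s$ is the larger of $N$ and a large constant. An equal split must divide these copies equally, so the answer is unchanged. From now on $N$ and $T$ refer to the padded instance. Thus $N\le4s$ and $T>sM$.

Put $n=(N+1)(3N+1)$ and $\eta=2^{-n}$. Build two components with no weights between them. Each contains $N$ *items*. Item $j$ errs at rate $\eta^{c_j}$, which we compute by repeated squaring, and receives weight $c_j$ from every agent in its component.

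- The first component has one more agent. It always errs and receives weight $1$ from every agent there.
- The second component is filled up to $3N(N+1)$ agents. The added agents never err and receive no weight.

Every $Z_i$ has mean at least $T-1\ge sM$, and every row of $W$ has norm at most $M\sqrt{4s+1}$. Since $n=O(s^2)$, the network is nicely structured.

Let $Y$ be the total weight of the erring items in a component. Agents of the first component are faulty with probability $P_1=\mathbb P(Y\ge T)$, and those of the second with probability $P_2=\mathbb P(Y>T)>0$. The best value in the first component is $(N+1)P_1$. The best value in the second lies between $3(N+1)P_2$ and $nP_2$, because some item errs whenever $Y>T$.

If there is no equal split, then $P_1=P_2$, so the algorithm must choose from the second component. If there is one, then $P_1\ge2^{-N}\eta^T$ and $P_2\le2^N\eta^{T+1}$. Hence $P_1/P_2\ge2^{n-2N}>2n$, and the algorithm must choose from the first component. Its output therefore decides the instance. $\square$
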